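# The Age of Information in NOMA: Can It Beat the Reciprocal of the Throughput?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maatouk, Assaad and Ephremides observed that Non-Orthogonal Multiple Access (NOMA) can deliver more packets than Orthogonal Multiple Access (OMA) and still have a larger Age of Information (AoI). We ask how a NOMA user's average age $\overline\Delta$ is tied to its throughput $\theta$. We use their model with any number of users: Poisson arrivals, one-packet preemptive buffers, and exponential transmissions whose rates depend on the set of backlogged users. If the rates are balanced, meaning that the backlog is time-reversible, then $\overline\Delta\ge 1/\theta$ for every user at every load. This doubles the classical bound $1/(2\theta)$. When each additional interferer strictly slows the others, balance is also necessary. If interferers merely never help, we prove $\overline\Delta\ge\max\{0.615/\theta,\ 1/\theta-2/\lambda\}$, where $\lambda$ is the user's arrival rate. Without either assumption, $\theta\overline\Delta$ can approach $1/2$ for all users at once as the network grows.

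## I. Introduction

The AoI [1] is the time elapsed since the newest update held by a monitor was generated. A user whose updates are delivered at rate $\theta$ has average age at least $1/(2\theta)$, and this inequality underlies the standard lower bounds for AoI scheduling [2]–[4]. Approaching it requires nearly periodic deliveries. Several memoryless systems have age exactly $1/\theta$ instead. Examples are the preemptive M/M/1/1 queue [5], its multi-source version [6], and stationary randomized scheduling of saturated users [2], [4].

Maatouk, Assaad and Ephremides [7] introduced NOMA to this subject. In their model, two users transmit whenever they have a packet, and each slows the other down. They computed the average age and found that OMA can be fresher than a NOMA scheme of higher spectral efficiency. Later work treats adaptive switching between NOMA and OMA [8] and NOMA as an addition to time division [9]. In queueing, exact ages have been obtained for per-source packet management [10], [11] and for processor sharing [12]. To our knowledge, no bound in terms of throughput alone that improves on $1/(2\theta)$ is known for interfering queues of the kind in [7].

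When all users are saturated, NOMA deliveries are Poisson and $\overline\Delta=1/\theta$. At finite loads two effects compete. Waiting for a new packet makes deliveries more regular than Poisson, while fluctuating interference makes them less regular. This leads to our question: *can arrival rates and power levels be tuned so that a NOMA user's age falls below $1/\theta$?*

We answer it for the $N$-user version of the model in [7].

1. For balanced rates, the answer is no (Theorem 1). This class contains the NOMA settings evaluated numerically in [7]. For $N$ identical users under their equal-share rule, extended in (3) below, $\theta\overline\Delta$ lies between $1$ and $1+5\alpha_N^2/(4N)$ at every load, where $\alpha_N$ is the spectral gain.
2. If interference strictly lowers rates, the bound $\overline\Delta\ge1/\theta$ holds for all users and loads *only* when the rates are balanced (Theorem 2).
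3. If interference never raises rates, the age cannot fall far below $1/\theta$, whatever the number of users (Theorem 3).
4. A rule that depends only on the current backlog, has no spectral gain, and satisfies neither assumption can match round robin asymptotically (Theorem 4).

Balance and its product form come from the theory of reversible networks [13], [14]. We also use the spectral description of sojourn times in reversible chains [15] and Harris's correlation inequality [16]. The idea that regularity requires irreversibility has a precedent in the thermodynamic uncertainty relation [17], although we do not use that result.

Section II presents the model and Section III the analysis. Section IV gives numerical examples, and Section V concludes.

## II. NOMA System Model

There are $N\ge2$ users. Packets arrive at user $k$ as a Poisson process of rate $\lambda_k\in(0,\infty)$, independently across users. Each user stores at most one packet, and a new arrival replaces the stored one. A user is *backlogged* if it holds a packet and *idle* otherwise.

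Let $A(t)$ be the set of backlogged users. While $A(t)=A$, each $k\in A$ delivers its packet at exponential rate $\mu_k(A)\ge0$. We call the family $\{\mu_k(A)\}$ a *rate rule*. It describes the combined effect of power allocation and decoding.

Write $A+k$ and $A-k$ for adding and removing a user. Then $A(t)$ is a Markov chain with transitions

$$A\to A+k\ \text{ at rate }\lambda_k,\qquad A\to A-k\ \text{ at rate }\mu_k(A).$$

The full set is reachable from every state, so there is a unique stationary law $\pi$. We work in steady state.

Let $p_k$ be the probability that user $k$ is idle. Its throughput is $\theta_k=\lambda_kp_k$, which we assume positive. Its age is $\Delta_k(t)=t-U_k(t)$, where $U_k(t)$ is the arrival time of its last delivered packet. Its average age is $\overline\Delta_k=\mathbb E[\Delta_k(0)]$.

We consider two classes of rules. In both, all rates are required to be positive.

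A rule is **monotone** if

$$\mu_k(A+j)\le\mu_k(A)\qquad(k\in A,\ j\notin A),\tag{1}$$

and **strictly monotone** if all these inequalities are strict. For two users, strict monotonicity is the assumption $\mu_k'<\mu_k$ of [7], where $\mu_k$ and $\mu'_k$ are the rates without and with interference.

A rule is **balanced** if

$$\mu_k(A)\,\mu_j(A-k)=\mu_j(A)\,\mu_k(A-j)\qquad(k,j\in A,\ k\ne j).\tag{2}$$

Thus any two users slow each other by the same factor. By (2), the product of the rates met while emptying $A$ does not depend on the order of removal. Calling this product $1/\Phi(A)$ gives $\mu_k(A)=\Phi(A-k)/\Phi(A)$. The chain is then reversible, with $\pi(A)\propto\Phi(A)\prod_{j\in A}\lambda_j$.

Our main example is the **equal-share rule**

$$\mu_k(A)=\mu_k\frac{\alpha_{|A|}}{|A|},\qquad 1=\alpha_1\le\dots\le\alpha_N,\qquad \frac{\alpha_n}{n}\text{ nonincreasing in }n.\tag{3}$$

Here $\alpha_n$ is the spectral gain from superposing $n$ users. This rule is balanced and monotone. For $N=2$ it is the rule evaluated in [7].

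## III. Theoretical Analysis

### A. Delivery Cycles

Fix a user $k$ and drop its index. Observe the network at a typical delivery of this user, that is, under the Palm distribution of its deliveries. Let

- $S_0$ be the backlogged period that has just ended;
- $I$ be the idle period that follows;
- $S$ be the next backlogged period.

Then $I$ is exponential with rate $\lambda$ and independent of the past. The periods $S_0$ and $S$ have the same law. With $m=\mathbb E S$,

$$\frac1\theta=\frac1\lambda+m,\qquad 1-p=\theta m.\tag{4}$$

Put $g(s)=(1-e^{-\lambda s})/\lambda$.

**Lemma 1.** *For every rate rule, $\theta\overline\Delta\ge1/2$ and*

$$\frac{\theta\overline\Delta-1}{\theta^2}=\operatorname{Cov}(I,S)+\operatorname{Cov}(g(S_0),S)+Q,\tag{5}$$

*where*

$$Q=\tfrac12\mathbb E S^2-m^2+m\,\mathbb E g(S)-\frac{m-\mathbb E g(S)}{\lambda}.$$

*Proof.* Replacements do not affect $A(\cdot)$, so they can be drawn from a Poisson process independent of it. The age just after the delivery is therefore $\min(S_0,E)$, where $E$ is exponential with rate $\lambda$ and independent of $A(\cdot)$. Its conditional mean given $A(\cdot)$ is $g(S_0)$.

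The usual area calculation [1] gives

$$\overline\Delta=\theta\,\mathbb E\Big[g(S_0)(I+S)+\tfrac12(I+S)^2\Big].$$

Jensen's inequality gives $\theta\overline\Delta\ge1/2$. Expanding the expectation,

$$\frac{\overline\Delta}{\theta}=\frac{\mathbb E g(S)}{\lambda}+\mathbb E[g(S_0)S]+\frac1{\lambda^2}+\mathbb E[IS]+\tfrac12\mathbb E S^2.$$

Subtracting $\theta^{-2}=(1/\lambda+m)^2$ proves (5). ∎

### B. Balanced NOMA

Let $B=A\setminus\{k\}$ be the set of other backlogged users, and put $r(B)=\mu_k(B+k)$. Let $\nu$ be the law of $B$ given that $k$ is idle. We write $\nu(f)$ for the mean of $f$ under $\nu$.

**Theorem 1.** *For every balanced rule, all arrival rates and every user,*

$$1\ \le\ \theta\overline\Delta\ \le\ 1+\tfrac54\,\theta^2\operatorname{Var}_\nu(1/r).\tag{6}$$

*Equality holds on the left if and only if $r$ is constant, that is, the user's rate does not depend on the others.*

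*Proof.* We express the three terms in (5) through one auxiliary random variable.

*Step 1: the idle period.* Detailed balance gives $\pi(B+k)r(B)=\lambda\pi(B)$. Hence $B$ has law $\nu$ both at the start and at the end of a typical backlogged period.

Let $L_0$ and $L_1$ be the generators of $B$ while $k$ is idle and backlogged, respectively. By detailed balance, $L_0$ is reversible with respect to $\nu$, and $L_1$ is reversible with respect to $\nu/r$.

Since $\nu$ is invariant for $L_0$, the state at the end of the idle period has law $\nu$ whatever the value of $I$. Therefore

$$\operatorname{Cov}(I,S)=0.\tag{7}$$

*Step 2: the backlogged period.* Define $\langle f,h\rangle=\nu(fh/r)$ and $H=\operatorname{diag}(r)-L_1$. For this inner product, $H$ is self-adjoint and $-L_1$ is positive semidefinite. As $H\mathbf 1=r$, we have

$$\langle\mathbf 1,Hf\rangle=\nu(f),\qquad\langle f,Hf\rangle\ge\nu(f^2).\tag{8}$$

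Write $\mathbf 1=\sum_j\phi_j$, where the $\phi_j$ are nonzero eigenvectors of $H$ with distinct eigenvalues $1/\tau_j>0$. They are orthogonal, so (8) gives

$$c_j:=\nu(\phi_j)=\frac{\langle\phi_j,\phi_j\rangle}{\tau_j}>0,\qquad\sum_jc_j=1.$$

Let $\tau$ be a random variable equal to $\tau_j$ with probability $c_j$. For a function $F$, put $\widehat F=\sum_jF(\tau_j)\phi_j$. By (8), $\nu(\widehat F)=\mathbb E F(\tau)$ and $\nu(\widehat F^{\,2})\le\mathbb E[F(\tau)^2]$. Thus

$$\operatorname{Var}_\nu(\widehat F)\le\operatorname{Var}F(\tau).\tag{9}$$

A backlogged period that starts from $B$ lasts longer than $t$ with probability

$$(e^{-tH}\mathbf 1)(B)=\sum_je^{-t/\tau_j}\phi_j(B).$$

Integrating this against $1$ and $e^{-\lambda t}$ gives

$$u(B):=\mathbb E_B S=\sum_j\tau_j\phi_j(B),\qquad v(B):=\mathbb E_B\,g(S)=\sum_j\frac{\tau_j}{1+\lambda\tau_j}\phi_j(B).$$

Set

$$\gamma=\frac{\tau}{1+\lambda\tau},\qquad\eta=\tau-\gamma=\lambda\tau\gamma.$$

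Both are strictly increasing functions of $\tau$, so $\operatorname{Cov}(\gamma,\eta)\ge0$. Averaging over $\nu$ gives $m=\mathbb E\tau$, $\mathbb E g(S)=\mathbb E\gamma$ and $\frac12\mathbb E S^2=\mathbb E\tau^2$. Consequently,

$$Q=\operatorname{Var}\tau-\operatorname{Cov}(\tau,\gamma)=\operatorname{Var}\eta+\operatorname{Cov}(\gamma,\eta).\tag{10}$$

*Step 3: consecutive backlogged periods.* The joint density of the length $t$ of a backlogged period and its final state $B'$ is

$$\sum_B\nu(B)\,e^{-tH}(B,B')\,r(B')=\nu(B')\sum_Be^{-tH}(B',B)\,r(B),$$

by self-adjointness of $H$. So a period that ends in $B'$ has the same length distribution as one that starts from $B'$. In particular, $g(S_0)$ has conditional mean $v(B')$.

Given $B'$, the next period $S$ is independent of $S_0$. Its conditional mean is $(Ru)(B')$, where $R=\lambda(\lambda-L_0)^{-1}$. Hence

$$\operatorname{Cov}(g(S_0),S)=\operatorname{Cov}_\nu(v,Ru).$$

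The operator $R$ is self-adjoint on $L^2(\nu)$, fixes constants, and has spectrum in $(0,1]$. Thus $0\le\operatorname{Cov}_\nu(f,Rf)\le\operatorname{Var}_\nu f$ for every $f$. Apply this and (9) to the identity

$$4\operatorname{Cov}_\nu(v,Ru)=\operatorname{Cov}_\nu\big(u+v,R(u+v)\big)-\operatorname{Cov}_\nu\big(u-v,R(u-v)\big).$$

We obtain

$$-\tfrac14\operatorname{Var}\eta\ \le\ \operatorname{Cov}(g(S_0),S)\ \le\ \tfrac14\operatorname{Var}(\tau+\gamma)=\operatorname{Cov}(\tau,\gamma)+\tfrac14\operatorname{Var}\eta.\tag{11}$$

*Step 4: conclusion.* Substituting (7), (10) and (11) into (5) yields

$$\tfrac34\operatorname{Var}\eta+\operatorname{Cov}(\gamma,\eta)\ \le\ \frac{\theta\overline\Delta-1}{\theta^2}\ \le\ \operatorname{Var}\tau+\tfrac14\operatorname{Var}\eta.$$

The left side is nonnegative. It vanishes only if $\tau$ is constant, in which case $\mathbf 1$ is an eigenvector of $H$ and $r=H\mathbf 1$ is constant.

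On the right side, $\operatorname{Var}\eta\le\operatorname{Var}\tau$ because $\tau=\gamma+\eta$ and $\operatorname{Cov}(\gamma,\eta)\ge0$. Moreover, $\mathbb E\tau=\langle\mathbf 1,\mathbf 1\rangle=\nu(1/r)$ and

$$\mathbb E\tau^2=\langle\mathbf 1,u\rangle=\nu(u/r)\le\sqrt{\nu(u^2)\,\nu(r^{-2})}\le\sqrt{\mathbb E\tau^2\;\nu(r^{-2})}.$$

Thus $\operatorname{Var}\tau\le\operatorname{Var}_\nu(1/r)$. This proves the upper bound in (6), which also gives $\theta\overline\Delta=1$ when $r$ is constant. ∎

For equal sharing, the upper bound can be made explicit.

**Corollary 1.** *Under the rule (3), for all arrival rates,*

$$1\le\theta_k\overline\Delta_k\le1+\tfrac54(N-1)(\theta_k/\mu_k)^2.$$

*If all users have the same $\lambda_k$ and the same $\mu_k$, then*

$$1\le\theta_k\overline\Delta_k\le1+\frac{5\alpha_N^2}{4N}.$$

*Proof.* Let $e_n$ be the $n$th elementary symmetric polynomial in the numbers $\lambda_j/\mu_j$, $j\ne k$. The product form gives $\nu(|B|=n)\propto n!\,e_n/(\alpha_1\cdots\alpha_n)$. Let $Z=N-1-|B|$ under $\nu$. With $n=N-1-z$,

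$$z!\,\mathbb P(Z=z)\ \propto\ \frac{e_n}{\binom{N-1}{n}}\cdot\frac1{\alpha_1\cdots\alpha_n}.$$

The first factor is log-concave in $n$ by Newton's inequalities. The second is log-concave because $\alpha_n$ is nondecreasing. Hence $c(z)=(z+1)\mathbb P(Z=z+1)/\mathbb P(Z=z)$ is nonincreasing, and

$$\mathbb E[Z(Z-1)]=\mathbb E[Z\,c(Z)]\le\mathbb E Z\;\mathbb E c(Z)=(\mathbb E Z)^2.$$

It follows that $\operatorname{Var}Z\le\mathbb E Z\le N-1$.

By (3), the increments of $n/\alpha_n$ lie in $[0,1]$. Therefore $\operatorname{Var}_\nu(1/r)\le(N-1)/\mu_k^2$, and Theorem 1 gives the first claim. For identical users, $N\theta_k\le\alpha_N\mu_k$ gives the second. ∎

Thus, for identical users with $\alpha_N=o(\sqrt N)$, throughput determines age asymptotically, uniformly in the load.

### C. Unbalanced NOMA

Among strictly monotone rules, the lower bound in Theorem 1 characterizes balance.

**Theorem 2.** *A strictly monotone rule satisfies $\overline\Delta_k\ge1/\theta_k$ for every user and all arrival rates if and only if it is balanced.*

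*Proof.* Sufficiency is Theorem 1. For necessity, suppose that (2) fails at $A=C+k+j$, where $k,j\notin C$. Put

$$a=\mu_k(C+k),\quad a'=\mu_k(A),\quad b=\mu_j(C+j),\quad b'=\mu_j(A).$$

After exchanging $k$ and $j$ if necessary, $a'b>ab'$. Strict monotonicity gives $a>a'$.

*Step 1: two users.* Consider the two-user network with these four rates and arrival rates $\lambda_k=\lambda$, $\lambda_j=\ell$. While $k$ is backlogged, the state of $j$ (idle, backlogged) has subgenerator $-H$, where

$$H=\begin{pmatrix}a+\ell&-\ell\\-b'&a'+b'\end{pmatrix},\qquad H^{-1}=\frac1D\begin{pmatrix}a'+b'&\ell\\b'&a+\ell\end{pmatrix},$$

and $D=aa'+ab'+\ell a'$. The mean backlogged periods from the two states are $(u_0,u_1)^{\mathsf T}=H^{-1}\mathbf 1$. Thus $u_1-u_0=(a-a')/D$.

Let $q=\ell/(\ell+b)$, and let $\chi$ indicate that $j$ is backlogged at the delivery of $k$. Given the past and $I$, the mean of $S$ is

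$$u_0+(u_1-u_0)\big(q+(\chi-q)e^{-(\ell+b)I}\big).$$

It follows that

$$\operatorname{Cov}(I,S)=-\frac{(\ell+b)(u_1-u_0)(\mathbb E\chi-q)}{(\lambda+\ell+b)^2},$$

$$\operatorname{Cov}(g(S_0),S)=\frac{\lambda(u_1-u_0)}{\lambda+\ell+b}\operatorname{Cov}(g(S_0),\chi).$$

Fix $\ell$ and let $\lambda\to0$. The period $S$ is stochastically bounded by an exponential variable of rate $a'$, so its moments stay bounded. Hence the second covariance tends to $0$. Also $\mathbb E g(S)=m-\frac\lambda2\mathbb E S^2+O(\lambda^2)$, so $Q\to0$.

The probability that $j$ is backlogged when $k$ becomes backlogged tends to $q$. Therefore

$$\mathbb E\chi-q\ \to\ (1-q,\ q)\,H^{-1}\binom{0}{a'}-q=\frac{q(a'b-ab')}{D}.$$

Lemma 1 now gives

$$\lim_{\lambda\to0}\frac{\theta\overline\Delta-1}{\theta^2}=-\frac{\ell\,(a-a')(a'b-ab')}{(\ell+b)^2D^2}<0.\tag{12}$$

Fix $\lambda>0$ small enough that $\theta\overline\Delta<1$.

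*Step 2: the full network.* Keep these values of $\lambda_k$ and $\lambda_j$. Send $\lambda_i\to\infty$ for $i\in C$, and $\lambda_i\to0$ for the remaining users. It suffices to show that $\theta_k$ and $\overline\Delta_k$ converge to their two-user values.

Let $\mu_{\min}$ and $\mu_{\max}$ be the extreme rates of the rule. In both networks, give $k$ and $j$ the same arrivals and the same Poisson service clocks of rate $\mu_{\max}$. Each tick carries a uniform mark in $[0,\mu_{\max}]$. It delivers the user's packet if the mark is at most the user's current rate.

Flow balance gives $p_i\le\mu_{\max}/\lambda_i$ and $1-p_i\le\lambda_i/\mu_{\min}$. Fix $T$. With probability tending to $1$, every tick of $k$ or $j$ in $[-T,0]$ therefore finds exactly the set $C$ backlogged among the other $N-2$ users.

On this event, the states of $k$ and $j$ agree in the two networks once both users have had an arrival with no tick of either in between. Suppose this is followed by an arrival at $k$, and then by a tick of $k$ with mark at most $\mu_{\min}$. From then on, the ages of $k$ agree as well. The probability that this pattern occurs in $[-T,0]$ tends to $1$ as $T\to\infty$, and it does not depend on the other arrival rates.

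Finally, both ages are stochastically bounded by the sum of two independent exponential variables with rates $\mu_{\min}$ and $\lambda_k$. So both $p_k$ and $\overline\Delta_k$ converge, as required. ∎

The next theorem limits the gain from imbalance, independently of the size of the network.

**Theorem 3.** *For every monotone rule, all arrival rates and every user,*

$$\theta\overline\Delta\ \ge\ p+(1-p)^3,\qquad p=\theta/\lambda.\tag{13}$$

*In particular,*

$$\theta\overline\Delta\ge1-\frac{2}{3\sqrt3}>0.615\qquad\text{and}\qquad\overline\Delta\ge\frac1\theta-\frac2\lambda.$$

*Proof.* Drive two copies of the network by the same arrivals and marked service clocks. By (1), if one backlog set contains the other initially, it does so at all times. Thus $A(t)$ is a monotone chain, and its jumps are between comparable states.

Harris's theorem [16] states that such a chain on a finite partially ordered set preserves the property that any two increasing functions are nonnegatively correlated. Point masses have this property, so the limit law $\pi$ has it too.

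Let $w_t(B)$ be the probability that $k$ has no delivery in $[0,t]$ when the chain starts from $B+k$. The coupling shows that $w_t$ is increasing. Correlating it with the indicator of $\{k\in A\}$ gives

$$\mathbb E[w_t(B)\mid k\in A]\ \ge\ \mathbb E[w_t(B)\mid k\notin A]=\mathbb P(S>t).\tag{14}$$

The equality holds because an idle user becomes backlogged at a constant rate.

Let $f(t)$ be the stationary probability that $k$ is backlogged throughout an interval of length $t$. The left side of (14) equals $f(t)/(1-p)$. Also $f(t)=\theta\,\mathbb E(S-t)^+$, so the right side equals $-f'(t)/\theta$. By (4), $f'\ge-f/m$, and hence

$$f(t)\ge(1-p)e^{-t/m}.$$

The age at time $0$ is at least $t$ if $k$ has no arrival in $(-t,0]$. It is also at least $t$ if $k$ is backlogged throughout $[-t,0]$. These two events are independent, since the second does not depend on the arrivals of $k$ after time $-t$. Therefore

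$$\overline\Delta\ge\int_0^\infty\big[e^{-\lambda t}+(1-e^{-\lambda t})f(t)\big]dt\ \ge\ \frac1\lambda+(1-p)\Big(m-\frac{m}{1+\lambda m}\Big).$$

By (4), $1/(1+\lambda m)=p$. Multiplying by $\theta$ gives (13).

The right side of (13) is smallest at $1-p=1/\sqrt3$. Rearranging (13) also gives $1/\theta-\overline\Delta\le(1-p)(2-p)/\lambda\le2/\lambda$. ∎

### D. Comparison with OMA

Suppose every user has interference-free rate $\mu$. Under saturated round robin, the time between two deliveries of a user is a sum of $N$ independent exponential variables. The total average age is therefore $N(N+1)/(2\mu)$.

**Corollary 2.** *Suppose that $\sum_{k\in A}\mu_k(A)\le\alpha\mu$ for every $A$. For all arrival rates, a balanced rule satisfies*

$$\sum_k\overline\Delta_k\ge\frac{N^2}{\alpha\mu},$$

*and this bound is the infimum over such rules and arrival rates. A monotone rule satisfies*

$$\sum_k\overline\Delta_k\ge\max\Big\{\frac{0.615\,N^2}{\alpha\mu},\ \frac{N^2}{\alpha\mu}-\sum_k\frac2{\lambda_k}\Big\}.$$

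*Proof.* Since $\sum_k\theta_k\le\alpha\mu$, the Cauchy–Schwarz inequality gives $\sum_k1/\theta_k\ge N^2/(\alpha\mu)$. Apply Theorems 1 and 3. The constant rule $\mu_k(A)=\alpha\mu/N$ has $\overline\Delta_k=1/\lambda_k+N/(\alpha\mu)$, so it approaches the first bound as the arrival rates grow. ∎

Consequently, if $\alpha\le2N/(N+1)$, no choice of arrival rates and balanced rule beats saturated round robin.

Round robin remembers whose turn it is, whereas a rate rule sees only the current backlog. The last theorem shows that this extra memory is unnecessary in large networks. We normalize $\mu=1$.

**Theorem 4.** *For each $N\ge6$ there is a rate rule, with some rates zero and with $\sum_{k\in A}\mu_k(A)\le1$, that has the following property. If all arrival rates equal $N^{-1/2}$, then all users have the same age and throughput, and as $N\to\infty$,*

$$\overline\Delta_k=(1+o(1))\frac N2,\qquad\theta_k\overline\Delta_k\to\frac12.$$

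*Proof.* Place the users on a directed ring. Call a nonempty set *short* if it lies in an arc of at most $N/3$ consecutive users. Its *head* is its last member along that arc. The rule is as follows.

- If no user is idle, every user has rate $1/N$.
- If the idle set is short, and remains short when the successor of its head is added, then that successor has rate $1$ and all others have rate $0$.
- Otherwise all rates are $0$.

In steady state the idle set is empty or short. By rotational symmetry, all users have the same age and the same throughput $0<\theta\le1/N$.

*Step 1: a likely event.* Drive deliveries by a Poisson clock of rate $1$. Give each tick an independent exponential *lifetime* of rate $N^{-1/2}$, which is the idle period of the user served at that tick, if there is one. Give such lifetimes to the initially idle users too.

Put $T=3N$, $M=N^{3/4}$ and $L=N^{1/4}$. Call a tick *durable* if its lifetime exceeds $L$. Durable ticks form a Poisson process of rate $\rho=\exp(-N^{-1/4})\to1$. Let $G$ be the event that, within $[0,T]$:

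- all lifetimes, including the initial ones, are below $M$;
- every interval of length $M$ contains at most $4M$ ticks;
- consecutive durable ticks are at most $L$ apart;
- $[N,T]$ contains at least $N$ durable ticks.

The first condition fails with probability at most $4N\exp(-N^{1/4})$. For the next two, apply Poisson tail bounds on grids of mesh $M$ and $L/2$. The last concerns a Poisson variable of mean $2N\rho$. Thus $\mathbb P(G^c)\le\varepsilon_N\to0$, uniformly in the initial state.

*Step 2: the head sweeps the ring.* Work on $G$, with $N$ large. At any time in $(M,T]$, every idle user was served within the last $M$ time units. The earliest served among them was the head at that moment and has stayed idle since. Each later delivery went to the successor of the head.

So the idle set lies in an arc of at most $4M$ users. Since $4M+1\le N/3$, every tick in $(M,T]$ produces a delivery.

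A user served at a durable tick is still idle at the next durable tick. Lift the position of the head from the ring to the integers. Its positions just after successive durable ticks in $(M,T]$ then increase strictly. The head advances only by single steps, and each step delivers the packet of the new head.

Hence, for $j\le N$, at least $j$ distinct users are served from the $j$th last durable tick up to time $T$.

*Step 3: the age.* Let $V_k$ be the time since the last delivery of user $k$, measured at time $T$ in steady state. By Step 2, on $G$ the $j$th smallest $V_k$ is at most the time since the $j$th last durable tick. Therefore

$$\sum_k\mathbb E[V_k;G]\le\sum_{j=1}^N\frac j\rho=\frac{N(N+1)}{2\rho}.$$

On $G$, every user is served during $[0,T]$. Applying the Markov property to consecutive intervals of length $T$ gives $\mathbb P(V_k>nT)\le\varepsilon_N^n$. Thus

$$\mathbb E[V_k;G^c]\le T\varepsilon_N+T\sum_{n\ge1}\varepsilon_N^n=o(N).$$

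As in Lemma 1, given the backlog process, the mean age of a packet on delivery is at most $1/\lambda=\sqrt N$. By symmetry,

$$\overline\Delta_k\le\frac{N+1}{2\rho}+o(N).$$

Lemma 1 gives $\overline\Delta_k\ge1/(2\theta)\ge N/2$. Both claims follow. ∎

In this construction $p\le N^{-1/2}\to0$. By (13), a monotone rule with the same total rate bound and arrival rates has $\theta\overline\Delta\ge1-o(1)$. Dropping monotonicity therefore gains the full factor of two.

## IV. Numerical Results

We first take the two-user rates of [7]: $\mu_1=1$, $\mu_2=2$ and spectral gain $1.2$, so that $\mu_1'=0.6$ and $\mu_2'=1.2$. Both users have arrival rate $\lambda$. Table I evaluates (5). The proof of Lemma 1 also applies to the OMA scheme of [7], because replacements do not affect its service order.

**Table I. Product of throughput and average age**

| $\lambda$ | NOMA, user 1 | NOMA, user 2 | OMA, user 1 | OMA, user 2 |
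|---|---|---|---|---|
| $1$ | 1.0034 | 1.0031 | 0.9807 | 1.0180 |
| $4$ | 1.0045 | 1.0043 | 0.8877 | 0.9306 |
| $\to\infty$ | 1 | 1 | $7/9$ | $7/9$ |

At these loads the NOMA products are at least $1$, as Theorem 1 requires, and within half a percent of it. The OMA products fall to $7/9$ as the users begin to alternate. This difference is what the extra throughput of NOMA must overcome.

Next consider the unbalanced rates $(\mu_1,\mu_1')=(2,1)$ and $(\mu_2,\mu_2')=(1,0.1)$, with $\lambda_1=0.1$ and $\lambda_2=1$. Here $\theta_1\overline\Delta_1\approx0.99993$. The bound fails for the user that suffers less from interference, in agreement with (12), although the violation in this example is very small.

## V. Conclusion

We have related age to throughput in NOMA networks with Poisson arrivals, one-packet preemptive buffers and exponential transmissions. Balanced rates force $\overline\Delta\ge1/\theta$ at every load, and among strictly monotone rules this property characterizes balance. Every monotone rule satisfies the bound up to $2/\lambda$, whereas unrestricted backlog-dependent rules can approach $1/(2\theta)$. The constants $1$ and $1/2$ for the balanced and unrestricted classes are sharp. We have not determined the best constant for monotone rules; it is at least $1-2/(3\sqrt3)$ and strictly less than $1$.
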